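# Optimal Symmetry Reduction for Weak Traces of Read-Write Programs under the Release-Acquire Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking under the Release-Acquire (RA) semantics can be restricted to *weak traces*, which record program order and read-from but omit the coherence order. We ask whether this reduction can be combined with symmetry reduction while still spending polynomial time per trace. The obstacle is that the coherence order is what tells identical threads apart. Without it, deciding whether two traces are symmetric is as hard as graph isomorphism.

We show that the answer is nevertheless yes for bounded programs whose deterministic threads communicate by reads and writes, without read-modify-writes. Given generators of any group of thread symmetries, our algorithm reports exactly one terminal weak trace from each of the $N$ symmetry classes, with polynomial delay and polynomial space per class. For groups that freely permute identical threads and fix the variables, we also give a stateless algorithm. Up to polynomial factors, it takes time $N^{1+o(1)}$ and space $N^{o(1)}$.

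## 1 Introduction

A concurrent program has many executions, and most of them differ in ways that do not matter for correctness. Stateless model checking (SMC) therefore fixes an equivalence on executions and tries to visit each class once. The classical choice is the *Shasha-Snir trace*, consisting of the program order $\mathsf{po}$, the read-from relation $\mathsf{rf}$ and the coherence order $\mathsf{co}$. For the RA semantics, Abdulla et al. [2018] proposed to drop $\mathsf{co}$ and to explore the resulting *weak traces*, in polynomial time each.

A second source of redundancy is symmetry. Test programs often start several threads on the same code, and renaming these threads gives nothing new. Spore [Kokologiannakis et al. 2024] removes this redundancy optimally, for executions that include a coherence order.

To compare the two reductions, consider $k$ threads, where thread $t$ runs

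$$x:=t;\quad a:=x .$$

The case $k=2$ is the opening example of Abdulla et al. Under RA, a thread reads its own write or a $\mathsf{co}$-later one, so there are $(k!)^2$ Shasha-Snir traces. The weak traces are the rooted forests on the threads, where the parent of a thread is the other thread from which it reads, if any. This gives the following counts.

| Equivalence | Number of classes | $k=10$ |
|---|---|---|
| Shasha-Snir traces | $(k!)^2$ | $\approx 1.3\cdot 10^{13}$ |
| Weak traces | $(k+1)^{k-1}$ | 2,357,947,691 |
| Shasha-Snir traces up to symmetry | $k!$ | 3,628,800 |
| Weak traces up to symmetry | unlabeled rooted forests, $\le 4^k$ | 1,842 |

Each reduction alone leaves $2^{\Theta(k\log k)}$ classes, and together they leave $2^{O(k)}$. *Can one explore one weak trace per symmetry class, in polynomial time per class?*

The two reductions work against each other. A coherence order ranks the threads that write, so symmetric Shasha-Snir traces of identical threads are easy to recognize. For weak traces, the same task is complete for graph isomorphism (Theorem 3.2). Searching through all partial traces up to symmetry does not help either, since they can be exponentially more numerous than the terminal ones.

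In this paper, we answer the question positively for the programs formalized by Abdulla et al.: bounded programs with deterministic threads, reads and writes. Let $N$ be the number of symmetry classes of terminal weak traces.

1. For every symmetry group given by generators, one trace per class can be reported with polynomial delay (Theorem 5.1). The symmetries may also permute variables and values. The algorithm makes no call to a graph isomorphism test, and it stores a polynomial amount of data per class.
2. For groups that freely permute identical threads and fix the variables, this stored data can be avoided. Up to polynomial factors, time $N^{1+o(1)}$ and space $N^{o(1)}$ suffice (Theorem 6.1).

Both results rest on the distinction, made by Abdulla et al., between the writes that a thread may read and those already visible to it. We call a read *learning* if it takes its value from a thread's write that was not yet visible. Under RA, a thread can always finish without learning anything. Hence every terminal weak trace can be reached from a single, fully symmetric one by rerunning one thread at a time. These moves form an acyclic graph that respects all symmetries and has only polynomially many classes of nodes per class of terminal traces.

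On this graph, isomorphism tests can be replaced by table lookups, following the *Leiterspiel* of Schmalz [1990]. For the second result, we show that a trace can be hard to put in canonical form only if the program has many classes of traces.

## 2 Basic Notation

We write $R^+$ and $R^*$ for the transitive and the reflexive transitive closure of a relation $R$. When a group $G$ acts on a set, $(gh)v=g(hv)$, the *orbit* of $v$ is $\{gv\mid g\in G\}$, and its *stabilizer* is $G_v=\{g\in G\mid gv=v\}$.

Permutation groups are given by generators. Suppose that $H\le\mathrm{Sym}(T)$ also acts on an explicitly listed set $\Omega$. The following can be computed in polynomial time [Seress 2003]:

- the orbit and the stabilizer of a point of $\Omega$;
- an element mapping one given point to another, if there is one;
- preimages in $H$ of elements and subgroups of the induced group on $\Omega$;
- the order of $H$, and a generating set with at most $|T|^2$ elements.

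We always reduce generating sets to this size.

An algorithm has *polynomial delay* if the time before its first output, between consecutive outputs, and after its last output is polynomial on a random-access machine.

## 3 Model

**Programs.** A program has a set $T$ of threads and a set $X$ of shared variables. The local state of a thread determines whether it has finished, writes a given value to a given variable, or reads a given variable. A read accepts any value.

We are given a number $n$ that bounds $|T|$, $|X|$, the number of events in a run, the size of the input, and the time needed to execute one step of a thread. "Polynomial" means $n^{O(1)}$.

**Weak traces.** A *weak trace* $\tau=\langle E,\mathsf{po},\mathsf{rf}\rangle$ contains an initializing write for each variable and a sequence of events for each thread. The relation $\mathsf{po}$ orders the events of each thread. The relation $\mathsf{rf}$ gives each read $r$ a source $\mathrm{src}(r)$, which is a write on the same variable. For a write $w$, we set $\mathrm{src}(w)=w$.

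Each thread must follow its code when its reads return the values of their sources. It need not have finished. The trace is *terminal* if all threads have finished. We let $\mathsf{hb}=(\mathsf{po}\cup\mathsf{rf})^+$ and say that $e$ *precedes* $e'$ if $e\;\mathsf{hb}\;e'$.

**Release-Acquire semantics.** A *coherence order* $\mathsf{co}$ consists of a total order $\mathsf{co}^x$ on the writes to each variable $x$, with the initializer first. Let $\mathsf{fr}^x=\mathsf{rf}^{-1};\mathsf{co}^x$. We call $\mathsf{co}$ a *witness* if $\mathsf{po}\cup\mathsf{rf}\cup\mathsf{co}^x\cup\mathsf{fr}^x$ is acyclic for every $x$ [Lahav et al. 2016]. A weak trace is *RA-consistent* if it has a witness. Let $\mathit{Tr}$ be the set of RA-consistent weak traces of the program, terminal or not.

The next lemma is a form of the known saturation criterion [Lahav and Vafeiadis 2015; Abdulla et al. 2018].

**Lemma 3.1.** *A coherence order is a witness iff $\mathsf{hb}$ is irreflexive and, for every write $w$ and every event $e$ on the same variable,*

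$$w\;\mathsf{hb}\;e\ \Longrightarrow\ w\le_{\mathsf{co}}\mathrm{src}(e).\tag{$*$}$$

*Proof.* If $(*)$ fails, then a $\mathsf{co}$ or $\mathsf{fr}$ edge from $e$ to $w$ closes a forbidden cycle.

Conversely, assume both conditions. A forbidden cycle for $x$ then contains a $\mathsf{co}^x$ or $\mathsf{fr}^x$ edge, and its other parts are $\mathsf{hb}$ edges between events on $x$. If $e\;\mathsf{hb}\;e'$, then $\mathrm{src}(e)\;\mathsf{hb}\;e'$, so $\mathrm{src}(e)\le_{\mathsf{co}}\mathrm{src}(e')$. Along $\mathsf{co}^x$ and $\mathsf{fr}^x$ edges, $\mathrm{src}$ strictly increases. This is impossible on a cycle. ∎

Thus membership in $\mathit{Tr}$ is decidable in polynomial time, by checking that $\mathsf{hb}$ and the required coherence edges are each acyclic. A *prefix* of a trace is its restriction to a set of events that contains the initializers and is closed under $\mathsf{hb}$-predecessors. The set $\mathit{Tr}$ is closed under prefixes.

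**Symmetry.** The $i$-th event of thread $t$ has *position* $\langle t,i\rangle$. The *shape* of a trace lists its positions and says which are writes. For each read, it gives the position of the source or says that the source is an initializer. By determinism and induction along $\mathsf{hb}$, a trace in $\mathit{Tr}$ is determined by its shape.

A group $G\le\mathrm{Sym}(T)$ is a *symmetry group* if, for all $g\in G$ and $\tau\in\mathit{Tr}$, replacing each $\langle t,i\rangle$ by $\langle gt,i\rangle$ in the shape of $\tau$ gives the shape of a trace $g\tau\in\mathit{Tr}$. Shapes mention neither variables nor values. The definition therefore covers thread identifiers used as data, per-thread variables, and threads arranged in a ring or another network. We assume that $G$ is supplied with the program. A $G$-invariant property needs to be checked on only one trace per orbit.

We call $G$ a *group of identical threads* if two further conditions hold:

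- $G$ consists of all permutations that preserve each block of a given partition of $T$ into *thread types*;
- corresponding events of $\tau$ and $g\tau$ always access the same variable.

**Theorem 3.2.** *For groups of identical threads, deciding whether two terminal traces in $\mathit{Tr}$ lie in the same orbit is complete for graph isomorphism. This holds already with two thread types, two variables and two statements per thread. If the traces come with coherence orders that must also be matched, the problem is solvable in polynomial time.*

*Proof.* The problem is an isomorphism problem for finite relational structures, so it reduces to graph isomorphism [Miller 1979].

For hardness, take two digraphs with $k$ vertices and $m$ arcs each. The program has $k$ threads running $x:=1;\ y:=1$ and $m$ threads running $a:=x;\ b:=y$. Represent an arc $(u,v)$ by a thread that reads $x$ from $u$ and $y$ from $v$. Whenever a write precedes an event on the same variable, it is the source of that event. So $(*)$ holds for every coherence order. The two resulting traces lie in the same orbit iff the digraphs are isomorphic.

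If coherence orders are given, a symmetry must map the $j$-th write on each variable to the $j$-th write on that variable. This determines it on all threads that write. We check this partial map, and match the remaining threads by their types and sequences of sources. ∎

## 4 The Ladder of a Program

We now organize the terminal traces into a graph whose definition makes no choice between threads.

### 4.1 Learning Reads

A read $r$ with source $w$ is *learning* if $w$ is not an initializer and there is no event $e$ with $w\;\mathsf{hb}^*\;e\;\mathsf{po}\;r$. All other events of threads are *quiet*. The *rank* of a trace is its number of learning reads. A *pivot* is a learning read that precedes no other learning read.

Whether an event is learning depends only on the shape of the prefix that it generates. It is therefore unaffected by symmetries, by taking prefixes and by extensions. We write $\tau+e$ for an extension of $\tau$ by one $\mathsf{hb}$-maximal event $e$.

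**Lemma 4.1.** *If thread $t$ has not finished in $\tau\in\mathit{Tr}$, then $\tau+e\in\mathit{Tr}$ for some quiet event $e$ of $t$.*

*Proof.* Fix a witness for $\tau$. If the next statement of $t$ is a write, put it last in $\mathsf{co}$. If it reads $x$, consider the initializer of $x$ and all writes on $x$ that equal or precede an event of $t$. Let $e$ read from the $\mathsf{co}$-greatest of these. In both cases $e$ is quiet and $(*)$ holds. ∎

In particular, $t$ has finished iff the trace cannot be extended within $\mathit{Tr}$ by an event of $t$. Hence symmetries map finished threads to finished threads, and terminal traces to terminal traces. We let $N$ be the number of orbits of terminal traces in $\mathit{Tr}$.

**Lemma 4.2.** *In a trace of $\mathit{Tr}$, let an event $e$ of thread $t$ precede an event of a thread $u\ne t$. Then (a) $e$ precedes a learning read of $u$, and (b) some learning read has its source in $t$.*

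*Proof.* Let $r$ be the first event of $u$ that $e$ precedes. A path from $e$ to $r$ cannot end with a $\mathsf{po}$ edge. So $r$ is a read and $e\;\mathsf{hb}^*\;\mathrm{src}(r)$. If $\mathrm{src}(r)\;\mathsf{hb}^*\;e'\;\mathsf{po}\;r$, then $e$ precedes $e'$, contrary to the choice of $r$. Thus $r$ is learning, which proves (a).

For (b), choose $r$ to be $\mathsf{hb}$-minimal among all events outside $t$ that $e$ precedes. The same argument shows that $r$ is learning, and minimality puts its source in $t$. ∎

**Lemma 4.3.** *(a) Exactly one terminal trace $\tau_0\in\mathit{Tr}$ has rank $0$, and $G$ fixes it. (b) Every event preceded by a pivot is quiet and belongs to the thread of that pivot.*

*Proof.* (a) Existence follows from Lemma 4.1. By Lemma 4.2, no thread reads from another in a trace of rank $0$. By $(*)$, each read then takes the last earlier write of its own thread on that variable, or the initializer if there is none. This determines the trace. Since $G$ preserves rank, it fixes $\tau_0$.

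(b) This follows from Lemma 4.2(a) and the definition of a pivot. ∎

### 4.2 The Ladder

The *ladder* is a directed graph with three kinds of nodes. We define it by giving the (immediate) predecessors of each node.

- A **terminal node** is a terminal trace $\tau\in\mathit{Tr}$. Its predecessors are the marked nodes $\langle\tau,r\rangle$, for all pivots $r$ of $\tau$.
- An **open node** is a trace $\tau\in\mathit{Tr}$ with exactly one unfinished thread. Its predecessors are the traces $\tau+e\in\mathit{Tr}$ with $e$ quiet. These are open or terminal nodes.
- A **marked node** is a pair $\langle\tau,r\rangle$, where $r$ is a pivot of $\tau\in\mathit{Tr}$ and all threads other than that of $r$ have finished. Write $\tau=\tau'+e$, where $e$ is the last event in the thread of $r$. The only predecessor is the open node $\tau'$ if $e=r$, and the marked node $\langle\tau',r\rangle$ otherwise.

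The last clause makes sense because $e$ is $\mathsf{hb}$-maximal, by Lemma 4.3(b). Read forwards, a path from one terminal node to the next undoes some quiet events of one thread. That thread then performs one learning read and finishes quietly.

A *fragment* of a terminal trace is a node obtained from it by deleting a possibly empty suffix of one thread, and possibly marking one event. Each terminal trace has at most $(n+1)^2$ fragments.

**Lemma 4.4.**

1. *$G$ acts on the ladder by automorphisms.*
2. *The ladder is acyclic, its paths have length $O(n^2)$, and $\tau_0$ is its only node without predecessors.*
3. *The predecessors and successors of a node can be listed in polynomial time.*
4. *Every open node is a fragment of a terminal ancestor.*
5. *Every marked node has a successor, and all its successors are marked or terminal. It is a fragment of the first terminal node on any path that starts from it.*

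*In particular, there are at most $(n+1)^2N$ orbits of nodes.*

*Proof.* (1) Symmetries preserve every notion used in the definition.

(2) Follow predecessors. The rank drops by one on a step from a marked node to an open node, and is otherwise unchanged. At a fixed rank, we pass at most $n$ open nodes, then at most one terminal node, then at most $n$ marked nodes. Marked nodes have a predecessor by definition, and open nodes have one by Lemma 4.1. Terminal nodes of positive rank have a pivot.

(3) The traces of adjacent nodes are equal or differ in one event. This leaves polynomially many candidates, and each can be tested by Lemma 3.1.

(4) Apply Lemma 4.1 until the unfinished thread finishes.

(5) If $\tau$ is terminal, the only successor of $\langle\tau,r\rangle$ is $\tau$. Otherwise, its successors are the nodes $\langle\tau+e,r\rangle$ with $e$ quiet, and Lemma 4.1 provides one. Only the thread of $r$ is extended along such steps. ∎

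The *height* of a node is the length of a longest path ending in it. It is constant on orbits.

## 5 Exploration Algorithm

**Theorem 5.1.** *Given a program as in §3 and generators of a symmetry group $G$, one can output exactly one trace from each orbit of terminal RA-consistent weak traces, together with generators of its stabilizer. The algorithm has polynomial delay and uses space $N\cdot n^{O(1)}$.*

### 5.1 Algorithm

The algorithm selects some nodes of the ladder as *representatives*. For each representative $u$, it stores generators of $G_u$ and an entry $\mathrm{Tab}[u,v]$ for every successor $v$ of $u$. A nonempty entry holds the representative of the orbit of $v$ and a symmetry that maps $v$ to it. Below, "first" refers to the lexicographic order on encodings of nodes.

```
Find(v)
1  if v = τ₀ then return (v, id)
2  (u, g) ← Find(first predecessor of v)        // failure propagates
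3  if Tab[u, gv] is empty then fail
4  (z, h) ← Tab[u, gv];  return (z, hg)

Register(v)
1  let u_1, …, u_ℓ be the predecessors of v
2  for each j: if Find(u_j) fails then Register(u_j)
3  for each j: (z_j, g_j) ← Find(u_j)
4  make v a representative with empty entries, and compute G_v
5  for each j, and each v′ in the orbit of g_j v under G_{z_j}:
6      choose s ∈ G_{z_j} with s g_j v = v′
7      Tab[z_j, v′] ← (v, (s g_j)⁻¹)
8  if v is terminal then report v

Explore
1  make τ₀ a representative with stabilizer G and empty entries; report τ₀
2  for each representative u, in order of creation, and each successor v of u:
3      while v is marked: v ← first successor of v
4      if Find(v) fails then Register(v)
```

The orbit in line 5 of Register consists of successors of $z_j$. All group computations are therefore of the kind listed in §2. The computation of $G_v$ is described in the proof of Lemma 5.3.

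### 5.2 Example

Take the program of §1 with three threads, and let $r_t$ be the read of thread $t$.

Suppose that all threads read from thread 1. This trace $\tau$ has the pivots $r_2$ and $r_3$. Find sends $\langle\tau,r_2\rangle$ and $\langle\tau,r_3\rangle$ to the same representative. Comparing the two symmetries that it returns reveals that $(2\;3)$ fixes $\tau$.

Now let thread 3 read from thread 2 instead. The pivots are again $r_2$ and $r_3$, but the two marked nodes lie in different orbits. Register fills the entries of both representatives. When the search later arrives by the other route, Find succeeds and nothing is reported.

### 5.3 Properties of the Algorithm

A node is *covered* if its orbit contains a representative. We maintain three invariants.

- **(I1)** Distinct representatives lie in distinct orbits, and their stored stabilizers are correct.
- **(I2)** Every predecessor of a covered node is covered.
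- **(I3)** For a representative $u$ and a successor $v$ of $u$, the entry $\mathrm{Tab}[u,v]$ is nonempty iff $v$ is covered. It is then a pair $(z,h)$, where $z$ is a representative and $hv=z$.

They hold after line 1 of Explore.

**Lemma 5.2.** *Under (I1)–(I3), Find$(v)$ runs in polynomial time and succeeds iff $v$ is covered. It then returns a representative and a symmetry that maps $v$ to it.*

*Proof.* We use induction on height, the case of $\tau_0$ being clear. If the recursive call fails, a predecessor of $v$ is uncovered, so $v$ is uncovered by (I2). Otherwise, $gv$ is a successor of the representative $u$, and (I3) gives the claim. The recursion follows a single path, so it makes $O(n^2)$ calls. ∎

**Lemma 5.3.** *Suppose that (I1)–(I3) hold and $v$ is uncovered. Then Register$(v)$ makes $v$ a representative and restores (I1)–(I3). Any other representative it creates has smaller height. Apart from its recursive calls, it takes polynomial time.*

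*Proof.* We use induction on height. After line 2, the invariants hold and every $u_j$ is covered. The node $v$ is still uncovered, since all new representatives have smaller height. Adding $v$ therefore preserves (I2) and the first part of (I1).

*The stabilizer.* We have $\ell\ge1$ because $v\ne\tau_0$. Let $K$ be the stabilizer of $g_1v$ in the action of $G_{z_1}$ on the successors of $z_1$. Then

$$G_v\cap G_{u_1}=g_1^{-1}Kg_1 .$$

The group $G_v$ permutes $u_1,\dots,u_\ell$. An element $a\in G$ fixes $v$ and maps $u_1$ to $u_j$ iff

$$z_j=z_1\quad\text{and}\quad a=g_j^{-1}sg_1\ \text{ for some } s\in G_{z_1}\text{ with } sg_1v=g_jv .$$

For each $j$, an orbit computation finds such an element or shows that none exists. The elements found represent all left cosets of $G_v\cap G_{u_1}$ in $G_v$. Together with $g_1^{-1}Kg_1$, they generate $G_v$.

*The table.* Each entry written in line 7 is correct. We must show that no entry for the orbit of $v$ is missed. Let $av$, with $a\in G$, be a successor of a representative $z$. Then $a^{-1}z$ is a predecessor of $v$, say $u_j$. By (I1), $z=z_j$. The element $ag_j^{-1}$ fixes $z_j$ and maps $g_jv$ to $av$, so line 7 fills $\mathrm{Tab}[z,av]$.

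Finally, the entries of $v$ itself are rightly empty. By (I2), no successor of $v$ was covered before line 4. None lies in the orbit of $v$, since the heights differ. ∎

**Soundness.** Every reported node is a terminal trace in $\mathit{Tr}$.

**Optimality.** By (I1), no two reported traces lie in the same orbit. This also shows that Explore terminates, since the ladder is finite.

**Completeness.** We show by induction on height that every node is covered at termination. Let $v\neq\tau_0$. Some symmetry $g$ maps a predecessor of $v$ to a representative $u$, so Explore considers the successor $gv$ of $u$. By Lemma 4.4, line 3 ends at $gv$ or at a descendant of it. That node is covered after line 4. By (I2), so are $gv$ and $v$.

### 5.4 Complexity

Consider any moment at which exactly $i\ge1$ terminal representatives have been created. The pending calls of Register lie along a path, so there are $O(n^2)$ of them.

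Every open representative is a fragment of a covered terminal node, by Lemma 4.4(4) and (I2). Explore never calls Register directly on a marked node. By Lemma 4.4(5), every marked representative is therefore a fragment of a terminal node on which Register has been called. That node is either a representative or the argument of a pending call. So there are at most $(n+1)^2(i+O(n^2))$ representatives.

The work and space used so far are polynomial per representative and per pending call. Hence the elapsed time is at most $i\cdot q(n)$, for a fixed polynomial $q$. We put the reported traces in a queue and release one every $2q(n)$ steps. By this bound, a trace is available at every release until the search has ended, after which we empty the queue. This proves Theorem 5.1. ∎

The sum of $|G|/|G_\tau|$ over the reported traces is the exact number of terminal weak traces, so this number is also obtained in time $N\cdot n^{O(1)}$. After the search, Find decides in polynomial time whether two terminal traces are symmetric. This is compatible with Theorem 3.2 because the table can be exponentially large in $n$.

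## 6 A Stateless Algorithm for Identical Threads

**Theorem 6.1.** *Consider a program as in §3 with a group of identical threads, and let*

$$b=\min\{n,\ (2+\log_2N)^2\}.$$

*One can output exactly one trace from each orbit of terminal RA-consistent weak traces in time $N\cdot F\cdot n^{O(1)}$ and space $F\cdot n^{O(1)}$, where $F=\exp((\log b)^{O(1)})$.*

Thus $F=N^{o(1)}$, and $F$ is at most quasipolynomial in $n$. The algorithm does not need to know $N$. It replaces the table by canonical forms, and we first show that these are cheap relative to $N$.

### 6.1 Many Similar Threads Force Many Orbits

Let $p(m)$ be the number of integer partitions of $m$. For a partition $\lambda$ of $m$, split $1,\dots,m$ into consecutive intervals whose lengths are the parts of $\lambda$. Let $f_\lambda(i)\ge i$ be the last element of the interval that contains $i$.

The *depth* of an event is the length of a longest $(\mathsf{po}\cup\mathsf{rf})$-path ending in it.

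**Lemma 6.2.** *If a trace in $\mathit{Tr}$ has $m$ learning reads with the same variable, the same depth and distinct sources, then $N\ge p(m)$.*

*Proof.* Let $x$ be the variable and $d$ the depth. Fix a witness, and number the reads $r_1,\dots,r_m$ so that their sources satisfy $w_1<_{\mathsf{co}}\dots<_{\mathsf{co}}w_m$. The reads belong to distinct threads. The prefix $D$ of events of depth less than $d$ contains each $w_i$. In the thread of $r_i$, it contains exactly the events before $r_i$.

Given $\lambda$, write $f=f_\lambda$. Extend $D$ by reads $r'_1,\dots,r'_m$, where $r'_i$ has the position of $r_i$ and the source $w_{f(i)}$. We check $(*)$ for the same coherence order. Let $w$ be a write on $x$ that precedes $r'_i$. There are two cases.

- If $w\;\mathsf{hb}^*\;w_{f(i)}$, then $w\le_{\mathsf{co}}w_{f(i)}$.
- If $w\;\mathsf{hb}^*\;e\;\mathsf{po}\;r'_i$, then $w$ precedes $r_i$ in the original trace. So $w\le_{\mathsf{co}}w_i\le_{\mathsf{co}}w_{f(i)}$.

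The new trace is therefore in $\mathit{Tr}$. Each $r'_i$ is learning. Otherwise, the second case applied to $w=w_{f(i)}$ gives $f(i)=i$, and then $r_i$ was not learning.

Take the prefix generated by $r'_1,\dots,r'_m$, and complete it with quiet events by Lemma 4.1. The pivots of the resulting terminal trace are exactly the $r'_i$. Grouping the pivots by source recovers $\lambda$, and this operation is invariant under $G$. So different partitions give different orbits. ∎

A thread is *observed* if another thread reads from it. The *transcript* of a thread is its part of the shape, with its own name replaced by the symbol "self".

**Lemma 6.3.** *Let $G$ be a group of identical threads. If a trace $\tau\in\mathit{Tr}$ has $m+1$ finished, unobserved threads of one type with distinct transcripts, then $N\ge p(m)$.*

*Proof.* By Lemma 4.2(a) and $(*)$, a finished thread without learning reads behaves as in $\tau_0$. Since $G$ fixes $\tau_0$, all such threads of one type have the same transcript. So $m$ of the given threads, say $u_1,\dots,u_m$, contain learning reads.

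The initializers and the events of the observed threads form a prefix $D$. Adding the events of one $u_j$ gives another prefix. Applying the transposition of $u_i$ and $u_j$ to it gives a trace in $\mathit{Tr}$. That trace consists of $D$ and a finished copy of $u_j$, executed by $u_i$ on the same variables.

Given $\lambda$, add to $D$, for every $i$, the copy of $u_{f_\lambda(i)}$ executed by $u_i$. All threads follow their code. The map $\pi$ that fixes $D$ and sends copies to their originals preserves $\mathsf{po}$, $\mathsf{rf}$ and variables. In particular, $\mathsf{hb}$ is irreflexive.

Order the writes according to their images in a witness for $\tau$, breaking ties arbitrarily. If a write $w$ precedes an event $e$ on the same variable, then $\pi(w)\le_{\mathsf{co}}\pi(\mathrm{src}(e))$. Both $w$ and $\mathrm{src}(e)$ lie in the union of $D$ and the thread of $e$, and $\pi$ is injective there. So equal images imply $w=\mathrm{src}(e)$, and $(*)$ holds.

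Take the prefix generated by the events of $u_1,\dots,u_m$, and complete it with quiet events. Every learning read lies in this prefix, where the $u_i$ are unobserved. So the last learning read of each $u_i$ is a pivot. A learning read of any other thread precedes an event of some $u_i$, so it is not a pivot, by Lemma 4.2(a).

Thus exactly the threads $u_1,\dots,u_m$ contain pivots. Grouping them by transcript recovers $\lambda$, and this operation is invariant under $G$. ∎

For $m\ge1$, let $s=\lfloor\sqrt m\rfloor$. Each subset of $\{2,\dots,s\}$, padded with ones, is a different partition of $m$. So $p(m)\ge2^{s-1}$. Since $m+1\le(s+1)^2$, we obtain

$$p(m)\le N\ \Longrightarrow\ m+1\le(2+\log_2N)^2.\tag{$**$}$$

### 6.2 Canonical Forms

We use the following result on strings.

**Theorem 6.4** [Babai 2016, 2019]. *Given $H\le\mathrm{Sym}(M)$ and a string $\sigma$ of length $M$, one can compute $h\in H$ and the stabilizer of $h\sigma$ in $H$, such that $h\sigma$ depends only on $H$ and the $H$-orbit of $\sigma$. The time is $\exp((\log M)^{O(1)})$ times a polynomial in the input length.*

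To exclude any dependence on the generators of $H$, we first replace them by the lexicographically least coset representatives along its point-stabilizer chain.

**Lemma 6.5.** *For a group of identical threads, there is a map $\mathrm{can}$ on the nodes of the ladder such that $\mathrm{can}(v)$ lies in the orbit of $v$ and depends only on that orbit. It is computable in time $F\cdot n^{O(1)}$.*

*Proof.* We encode $v$ as a colored graph with small color classes, and then canonize the graph.

*Encoding.* The *active* thread is the unfinished thread of an open node, or the thread of the mark in a marked node. Terminal nodes have none. Threads that are neither active nor observed are grouped into *bundles* of equal type and transcript.

There is one vertex for each active or observed thread and one for each bundle. A vertex is labeled with its type, its number of threads, and its transcript with the names of other threads erased. The label of the active thread also records the kind of node and the index of the mark, if any. The pair $(a,u)$ is labeled with the set of indices at which the transcript of $a$ mentions $u$.

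This graph determines $v$ up to $G$. Indeed, given a numbering of its vertices, handing out the thread names of each type in order reconstructs a node in the orbit of $v$.

*Colors.* The active thread has a color of its own. A bundle is colored by its type. Any other thread $u$ is observed. We color it by the least pair $(d,x)$ such that a learning read of depth $d$ on $x$ has its source in $u$. Such a pair exists by Lemma 4.2(b).

Since $G$ fixes variables, symmetric nodes give isomorphic colored graphs. By Lemmas 6.2 and 6.3 and by $(**)$, each color class has at most $b$ vertices.

*Canonization.* We proceed block by block, as in Babai and Luks [1983]. Number the vertices in order of color, and let $H$ be the product of the symmetric groups on the color classes. Put the vertex labels on the diagonal.

For each ordered pair $(C,C')$ of color classes in turn, view the labels on $C\times C'$ as a string of length at most $b^2$. Apply Theorem 6.4 to this string and the group induced by $H$. Lift the resulting element and stabilizer to $H$. Apply the element to the whole graph, and replace $H$ by the stabilizer.

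We claim that, after each step, two isomorphic inputs have the same group $H$, lie in one $H$-orbit, and agree on all blocks treated so far. Suppose that the graphs before a step are $A$ and $kA$, with $k\in H$, and that the step applies $h$ and $h'$ to them. Both results carry the same string on the current block. So $h'kh^{-1}$ lies in the new group, and it maps the first result to the second. Earlier blocks are fixed by $H$. This proves the claim.

At the end, the two graphs are equal. Let $\mathrm{can}(v)$ be the node reconstructed from the final graph. There are at most $n^2$ steps, which gives the time bound. ∎

### 6.3 Algorithm

*Proof of Theorem 6.1.* We use reverse search [Avis and Fukuda 1996; McKay 1998]. Call $v$ *canonical* if $\mathrm{can}(v)=v$. For canonical $v\ne\tau_0$, define

$$\mathrm{parent}(v)=\mathrm{can}(\text{first predecessor of }v).$$

The parent has smaller height. So the canonical nodes form a tree with root $\tau_0$ and depth $O(n^2)$.

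If $\mathrm{parent}(v)=u$, then some symmetry maps $v$ to a successor of $u$. We can therefore list the children of $u$ by canonizing its successors, removing duplicates, and keeping those whose parent is $u$.

Traverse the tree depth-first, and report its terminal nodes. By Lemma 4.4, the tree has at most $(n+1)^2N$ nodes. Each needs polynomially many calls to $\mathrm{can}$. Besides the workspace for one such call, we store only the current path and the children of its nodes. ∎

## 7 Related Work

Weak traces, saturation, and readable and visible writes are taken from Abdulla et al. [2018]. Consistency checking for them has since been brought down to $O(nk)$ time for $n$ events and $k$ threads [Tunç et al. 2023]. TruSt [Kokologiannakis et al. 2022] achieves optimal exploration in polynomial space, including for the read-from equivalence. Zhang et al. [2026] study how much this equivalence saves under sequential consistency. None of these algorithms identifies symmetric traces.

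Symmetry reduction is classical in stateful model checking [Emerson and Sistla 1996; Ip and Dill 1996], where the orbit problem for states is known to be as hard as graph isomorphism [Clarke et al. 1996]. The closest work to ours is Spore [Kokologiannakis et al. 2024], which combines symmetry reduction and partial order reduction optimally. Spore covers read-modify-writes and several memory models, and it has been implemented. Its executions include the coherence order, which it uses to choose among symmetric ones. We use a coarser equivalence and allow arbitrary groups, but treat a narrower class of programs. We know of no earlier output-polynomial algorithm for weak traces up to symmetry, even for identical threads.

The bookkeeping in §5, which stores transporting elements and splits and fuses orbits, is that of the Leiterspiel [Schmalz 1990] and its extension to posets [Betten 2020]. Our contribution there is a ladder for RA whose orbits can be charged to terminal traces already found or being registered. Buffering outputs to obtain polynomial delay is standard [Capelli and Strozecki 2019]. Goldberg [1992] listed unlabeled graphs with polynomial delay by using the fact that most graphs are easy to canonize. We assume nothing of this kind about the traces of a program.

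In §6, counting by integer partitions is inspired by growth theorems for relational structures [Macpherson 1985]. Letting one thread copy another is a familiar device in parameterized verification, also under RA [Godbole et al. 2021].

## 8 Conclusions and Future Work

Dropping the coherence order makes comparing two traces of identical threads as hard as graph isomorphism. We have shown that, for bounded read-write programs under RA, exploring all weak traces up to symmetry still takes only polynomial time per class. The results are theoretical, and we have not implemented the algorithms.

Two questions remain. The first is whether polynomial delay and polynomial space can be achieved together, which neither of our algorithms guarantees. The second concerns read-modify-writes. Two such events cannot both read from the same initializer, so Lemma 4.1 fails and there may be no terminal trace fixed by $G$. A ladder for such programs would need a different starting point.
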